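# Freezing and Closing the Modality Gap: A Sharp Cooling Threshold in Contrastive Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** CLIP-style models place images and texts in separate regions of their common embedding space. Yaras et al. (2024) traced this *modality gap* to the falling temperature, in a model that confines the two modalities to parallel planes. We remove that constraint and determine how fast the temperature may fall if the gap is to close. Consider gradient flow on $n\ge d+2$ fitted pairs in dimension $d$, with any encoders whose tangent kernel stays bounded and uniformly positive definite. Under the schedule $\tau(t)=a/\log(t+t_0)$, the distance between each image and its text tends to zero if $a\ge1$. If $a<1$, the limiting gap is at most $2\sqrt{1-a+a/n}$, and gaps arbitrarily close to $2\sqrt{1-a}$ can persist forever. A learned temperature always cools with $a<1$ when $n>2d$, and it can make the gap permanent even on clean data. For free embeddings started at random, we compute the frozen gap, derive the parallel planes, and show that one hard comparison is enough for a learned temperature to freeze them.

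**Keywords:** modality gap, temperature schedules, gradient flow, spherical codes

## 1 Introduction

Contrastive Language–Image Pretraining (CLIP; Radford et al., 2021) trains two encoders so that an image is more similar to its own caption than to any other. Similarities are divided by a temperature $\tau$, which is learned along with the encoders and decreases during training. In trained models, image and text embeddings remain far apart (Liang et al., 2022). Controlling the temperature is one of the simplest remedies, but it has not been known which temperature rules guarantee that this gap closes.

**Prior arts & limitations.** Shi et al. (2023) attributed the gap to local minima of the loss, on the basis of experiments. Yaras et al. (2024) proved that under a learned temperature it decays no faster than $1/(\log t)^2$. Their model imposes parallel planes and treats the distance between them as a single trainable scalar. Chowers et al. (2026) showed that an orthogonal gap is preserved if the softmax matrices remain doubly stochastic, using the gradient before projection onto the sphere. These analyses do not decide whether the gap of the unconstrained dynamics is slow or permanent, or what it takes to remove it. Appendix A discusses other work.

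**Understanding modality gap through the cooling rate.** A pair that beats its competitors by a margin $b$ feels a force of order $e^{-b/\tau}$. When $\tau\approx a/\log t$, this force is $t^{-b/a}$, which is integrable exactly when $b>a$. Well-separated pairs therefore stop moving, whether or not they are aligned.

The converse is the difficult direction. Forces of very different sizes act at once, they may cancel, and shared weights transmit each of them to every pair. We show that a fitted but misaligned configuration always carries an uncancelled force with $b<1$, and that slow cooling cannot sustain such a force.

**Summary of our contributions.**

- **A sharp threshold.** Our main result, Theorem 4.1, identifies $\tau=1/\log t$ as the critical schedule and gives the worst-case gap left by faster cooling. The constant $1$ does not depend on the architecture. No geometry is imposed on the embeddings, and $n$ may be arbitrarily large compared with $d$.
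- **Permanence under a learned temperature.** A learned temperature selects $a$ equal to the final margin, which is below the threshold when $n>2d$. From an open set of states the gap then never closes, although holding the temperature fixed would close it (Theorem 3.2).
- **The transition from random initialization.** For free embeddings, with $d$ as small as a power of $\log n$, the gap closes for $a\ge1$ and freezes at an explicit value for $a<1$ (Theorem 3.3 and Corollary 4.2). Here the parallel planes are a conclusion.

## 2 Problem Setup

**Contrastive loss.** Let $n,d\ge2$, and let $x_i,y_i\in\mathbb S^{d-1}$ be the embeddings of the $i$th image and text. Collect all $2n$ vectors in $H$, and put $Z_{ij}=\langle x_i,y_j\rangle$, $z_i=Z_{ii}$ and $\beta=1/\tau$. The CLIP loss is $\ell=E/(2n)$, where
$$
E(H,\beta)=\sum_{i=1}^n\Big[\log\sum_{j=1}^n e^{-\beta(z_i-Z_{ij})}+\log\sum_{j=1}^n e^{-\beta(z_i-Z_{ji})}\Big].\tag{1}
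$$

**Gradient flow dynamics.** Write $\nabla$ for the gradient in $H$ on the product of spheres. Gradient flow of $E$ on the encoder weights moves the embeddings through the tangent kernel $\Theta=JJ^\top$, where $J$ is the Jacobian of $H$ in the weights (Jacot et al., 2018). We study locally Lipschitz trajectories on $[0,\infty)$ satisfying
$$
\dot H=-\Theta(t)\nabla E,\qquad \lambda I\preceq\Theta(t)\preceq\Lambda I\ \text{ on the tangent space},\tag{2}
$$
for some constants $0<\lambda\le\Lambda$. The kernel may vary arbitrarily within these bounds and may differ between the encoders. The case $\Theta=I$ is called *free embeddings*.

**Temperature rules.** A *learned* temperature has $\beta=e^\nu$ and $\dot\nu=-\eta\,\partial_\nu\ell$, with $\eta>0$.

A nondecreasing $\beta(t)$ has *cooling level $a$* if $\beta\to\infty$ and $\dot\beta=e^{-(a+o(1))\beta}$. This implies $\tau(t)\log t\to a$. It has level *at least $a$* if it is bounded, or if $\beta\to\infty$ and $\dot\beta\le e^{-(a-o(1))\beta}$. A higher level means slower cooling. The basic example of level $a$ is
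$$
\tau(t)=\frac{a}{\log(t+e^{a\beta_0})},\qquad\text{for which}\quad \dot\beta=\frac{e^{-a\beta}}{a}.\tag{3}
$$

**Measures of modality gap and margin.** Define
$$
\Delta=\Big\|\frac1n\sum_i(x_i-y_i)\Big\|,\qquad u_i=\tfrac12\|x_i-y_i\|^2=1-z_i,\qquad U=\frac1n\sum_iu_i .
$$
Here $\Delta$ is the modality gap of Liang et al. (2022), and $U$ is, up to a factor, the alignment loss of Wang and Isola (2020). We have $\Delta\le\sqrt{2U}$. The local and global margins are
$$
\alpha_i=\min_{j\ne i}\min\{z_i-Z_{ij},\,z_i-Z_{ji}\},\qquad \alpha=\min_i\alpha_i .
$$

Put $F=e^E-1$ and define the smoothed margin $\tilde\alpha=\tau\log(1/F)$. A state $(H,\beta)$ is **fitted** if $F\le1/3$ and $4F^2\le\tilde\alpha$. A sufficient condition is $\alpha>0$ and $\beta\ge(4/\alpha)\log(4n/\alpha)$. This resembles the hypothesis of Yaras et al., but we require it only at the initial time.

## 3 Freezing the Modality Gap

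In this section we show that a fitted state cannot hold a gap in equilibrium, and that a falling temperature can nevertheless preserve one forever.

### 3.1 A Learned Temperature Can Make the Gap Permanent

The following inequality takes the place of the parallel-plane assumption.

**Lemma 3.1.** *For all $n$ and $d$, every fitted state satisfies*
$$
\langle\nabla E,\nabla U\rangle\ \ge\ \frac{\alpha\beta}{4n}\sum_{i=1}^n u_i\,e^{-\beta\alpha_i}.
$$

The proof is in Appendix B.2. It follows that every fitted critical point has $x_i=y_i$ for all $i$, so local minima cannot explain a gap in this regime. For free embeddings, it also follows that $U$ is nonincreasing under any temperature rule for as long as the state is fitted.

**Theorem 3.2.** *Consider (2) with a learned temperature.*

1. *From any fitted state, $H(t)$ converges to some $H_\infty$, and the temperature has cooling level $\alpha(H_\infty)$. If $n>2d$, this level is less than $1$.*
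2. *For each $\Delta_*<1$ there is $c>0$ with the following property. For all large $d$ and all $d^3\le n\le e^{cd}$, there is a nonempty open set of fitted initial states from which $\Delta(t)\ge\Delta_*$ for all $t\ge0$.*

The proof is in Appendix B.3.

**Remarks.**

- **Interpretation.** The hardest pairs set the cooling level for the whole dataset. In part 2, a vanishing fraction of the pairs jams at margin $1/2$. All others have larger margins and stop moving before they align.
- **The role of temperature.** By Theorem 4.1, the same initial states lead to $\Delta\to0$ if the temperature is held fixed or clipped from below. Cooling alone makes the gap permanent.

### 3.2 Fast Cooling Freezes Parallel Planes from Random Initialization

The states in Theorem 3.2(2) are specially constructed. We now model the two cones produced by randomly initialized encoders (Liang et al., 2022). Fix $\kappa>0$, let $p,q$ be unit vectors, and let $\xi_i,\zeta_i$ be independent and uniform on $\mathbb S^{d-1}$. With $\operatorname{norm}(v)=v/\|v\|$, set
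$$
x_i(0)=\operatorname{norm}(\sqrt\kappa\,p+\xi_i),\qquad y_i(0)=\operatorname{norm}(\sqrt\kappa\,q+\zeta_i).\tag{4}
$$
This state carries no information about the pairing. We work in the limit
$$
n\to\infty,\qquad \beta_0/\log n\to\infty,\qquad \beta_0^6\log n/d\to0,\qquad d\le n-2.\tag{5}
$$
For example, one may take $\beta_0=\log^2n$ and $d=\lceil\log^{14}n\rceil$.

**Theorem 3.3.** *Fix $a\in(0,1)$ and $\eta>0$. Train free embeddings from (4) in the regime (5), under either of the following rules:*

- *the schedule (3);*
- *a learned temperature, with $\ell$ replaced by $\ell+\omega\log(1+e^{-a\beta})$ for some $\omega\in[1/n,1]$.*

*With probability tending to one, $H(t)$ converges as $t\to\infty$, and its limit has gap*
$$
\Delta_\infty=\gamma_a\|p-q\|+o(1),\qquad \gamma_a^2=\frac{\kappa(1-a^2)}{\kappa+\sqrt{1+a^2(\kappa^2-1)}}.\tag{6}
$$
*In the limit, $\langle x_i,p-q\rangle$ and $-\langle y_i,p-q\rangle$ both equal $\gamma_a\|p-q\|^2/2+o(1)$, uniformly in $i$.*

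The proof is in Appendix B.4.

**Remarks.**

- **One hard comparison.** The extra term is the CLIP loss of a separate batch of two pairs whose margin is stuck at $a$. It is a simple model of near-duplicates that the encoders cannot separate further. It exerts no force on the other embeddings, yet with weight only $1/n$ it determines their final gap.
- **Size of the gap.** For narrow cones ($\kappa\to\infty$), formula (6) becomes $\|p-q\|\sqrt{1-a}$. Opposite cones give $2\sqrt{1-a}$, which the next theorem shows to be the worst case.

## 4 Closing the Modality Gap

### 4.1 The Critical Schedule Is $1/\log t$

**Theorem 4.1.** *Consider (2), started from a fitted state, with $\beta(t)$ nondecreasing.*

1. *If $n\ge d+2$ and the cooling level is at least $1$, then $\|x_i(t)-y_i(t)\|\to0$ for every $i$.*
2. *If the cooling level is at least $a\in(0,1)$, then for all $n$ and $d$,*
$$
\limsup_{t\to\infty}\Delta(t)\le\limsup_{t\to\infty}\sqrt{2U(t)}\le2\sqrt{1-a+a/n}.
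$$
3. *Let $a\in(0,1)$ and $\Delta_*<2\sqrt{1-a}$. There is $c>0$ such that the following holds for all large $d$ and all $2\le n\le e^{cd}$. Under (3) with $\beta_0$ large enough, a nonempty open set of fitted initial embeddings has $\Delta(t)\ge\Delta_*$ for all $t\ge0$.*

For random initialization, the hypothesis of a fitted start can be removed.

**Corollary 4.2.** *Train free embeddings from (4) in the regime (5), either at constant $\beta=\beta_0$ or under (3) with $a\ge1$. With probability tending to one, $\|x_i(t)-y_i(t)\|\to0$ for every $i$.*

Both proofs are in Appendix B.5.

### 4.2 Implications

- **Which temperature controls are safe.** Fixed and clipped temperatures have level at least $1$. Lowering $\eta$, or replacing $e^\nu$ by a softplus, changes the equation for $\dot\beta$ only by a factor $e^{o(\beta)}$. The level is then still the limiting margin, which is below $1$ when $n>2d$.
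- **Comparison with experiments.** Yaras et al. report a baseline gap of $0.294$. It becomes $0.284$ with a softplus, $0.268$ with a smaller learning rate, and $0.122$ with $\tau$ fixed at $0.04$, in line with the distinction above. Our guarantee is asymptotic and the forces are exponentially small in $\beta$, so it does not conflict with the large gap they find at fixed $\tau=0.01$.
- **Discussion on the assumptions.** The results concern full-batch gradient flow and the embeddings of one-to-one training pairs. The kernel bounds express overparameterization, and we do not verify them for deep networks. In parts 1 and 2 of Theorem 4.1, the upper bound $\Lambda$ is needed only to pass from $\liminf U$ to $\limsup U$.

## 5 Conclusion

Once the training pairs are fitted, the cooling rate decides whether a modality gap can survive. The schedule $a/\log t$ always closes it for $a\ge1$ and $n\ge d+2$, and can leave a gap of nearly $2\sqrt{1-a}$ for $a<1$. A learned temperature cools at a rate set by the hardest examples, which is too fast to guarantee closure. Extending the threshold to minibatch and adaptive optimizers, and to held-out data, remains open.

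## Appendix A. Related Works

**Modality gap.** Other proposed causes include dimensional collapse (Zhang et al., 2024; Yi et al., 2025), information imbalance (Schrodi et al., 2024) and incompatible conditional laws (Cai et al., 2026). Bangachev et al. (2025) prove separation of the modalities at minimizers of the sigmoid loss. Mager et al. (2026) link the gap to low temperatures, and Duka et al. (2026) reduce it empirically by modulating the temperature. To our knowledge, no earlier work gives a threshold on the cooling rate.

**Implicit bias and annealing.** The principle that the hardest examples set a logarithmic growth rate is due to Soudry et al. (2018). Our smoothed margin follows Lyu and Li (2020). We use Kurdyka's inequality for convergence as Ji and Telgarsky (2020) do, and for stability as Absil and Kurdyka (2006) do. The bound on near-critical values in Lemma B.4 follows an idea of Yomdin (1983). Sharp logarithmic schedules are classical in simulated annealing (Hajek, 1988), where the constant is a barrier depth. Our dynamics is deterministic, and the constant comes from the right-angle bound for spherical codes (Rankin, 1955).

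## Appendix B. Proofs

### B.1 Preliminaries

Define
$$
P_{ij}=\frac{e^{\beta Z_{ij}}}{\sum_ke^{\beta Z_{ik}}},\qquad Q_{ij}=\frac{e^{\beta Z_{ji}}}{\sum_ke^{\beta Z_{ki}}},\qquad R=P+Q,\qquad r=\sum_{i\ne j}R_{ij},
$$
and $W=2I-P-Q^\top$. For every matrix $M$,
$$
\langle W,M\rangle=\sum_{i\ne j}\big[P_{ij}(M_{ii}-M_{ij})+Q_{ij}(M_{ii}-M_{ji})\big].\tag{7}
$$
Differentiating (1) gives $-\partial_\beta E=\langle W,Z\rangle$ and
$$
-\nabla_{x_i}E=\beta\sum_jW_{ij}(y_j-Z_{ij}x_i),\qquad -\nabla_{y_j}E=\beta\sum_iW_{ij}(x_i-Z_{ij}y_j).\tag{8}
$$
Off-diagonal entries of $P$ and $Q$ are at most $e^{-\beta\alpha}$, so each vector in (8) has norm at most $4n\beta e^{-\beta\alpha}$.

Write (1) as $E=\sum_{k=1}^{2n}\log(1+S_k)$. Then $F=\prod_k(1+S_k)-1$ and $r=\sum_kS_k/(1+S_k)$. Whenever $\sum_kS_k\le1/3$, and in particular at fitted states,
$$
e^{-\beta\alpha}\le\sum_kS_k\le F\le2\sum_kS_k\le4n^2e^{-\beta\alpha},\qquad F/3\le r\le F.\tag{9}
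$$
Fitted states therefore have $\beta\alpha\ge1$, $\beta\ge1/2$ and $0\le\alpha-\tilde\alpha\le\tau\log(4n^2)$. If $\alpha>0$ and $\beta\alpha\ge4\log(4n/\alpha)$, then (9) gives $F\le e^{-\beta\alpha/2}$, which implies that the state is fitted.

The midpoints $m_i=(x_i+y_i)/2$ satisfy $\|m_i\|^2=1-u_i/2$ and, for $i\ne j$,
$$
\|m_i-m_j\|^2\ge\langle x_i-x_j,\,y_i-y_j\rangle=z_i+z_j-Z_{ij}-Z_{ji}\ge\alpha_i+\alpha_j.\tag{10}
$$

**Lemma B.1.** *We have $\tilde\alpha<\alpha$ and $0<-\partial_\tau\tilde\alpha\le2n\log n$. If a trajectory of (2) starts fitted and $\beta$ is nondecreasing or learned, then $\beta$ and $\tilde\alpha$ are nondecreasing and the state stays fitted.*

*Proof.* Expanding the product gives $F=\sum_Le^{-L/\tau}$. The sum has $n^{2n}-1$ terms, the numbers $L$ depend only on $H$, and one of them is $\alpha$. Hence $\tilde\alpha<\alpha$, and $-\partial_\tau\tilde\alpha$ is the entropy of the weights $e^{-L/\tau}/F$.

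The motion of $H$ does not increase $E$, so $\tilde\alpha$ is nondecreasing whenever $\beta$ is. Then $F=e^{-\beta\tilde\alpha}$ is nonincreasing and the state stays fitted. For a learned temperature, $\dot\beta=\frac{\eta}{2n}\beta^2\langle W,Z\rangle$, which is positive by (7) while $\tilde\alpha>0$. By continuity this holds for all time. ∎

Below, *definable* means definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use the following facts. The first three are in van den Dries (1998), and the last is Theorem 1 of Kurdyka (1998).

- **Monotonicity.** A definable function on a half-line is eventually $C^1$ and monotone, with definable derivative. In particular, it has a limit in $[-\infty,\infty]$.
- **Choice.** A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a continuous curve in that set.
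- **Cell decomposition.** Over some half-line, a definable planar set is a finite union of graphs and bands between continuous definable functions. In a definable family of one-variable functions, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^1$ and monotone.
- **Kurdyka's inequality.** Let $f>0$ be $C^1$ and definable on a bounded open set. There are $f_0>0$ and an increasing $C^1$ function $\Psi$ on $(0,f_0)$, with $\Psi(0+)=0$, such that $\Psi'(f)\|\nabla f\|\ge1$ wherever $f<f_0$.

The letters $c,C$ denote positive constants that may change from line to line.

### B.2 Proof of Lemma 3.1

We prove the stronger inequality
$$
\langle\nabla E,\nabla U\rangle\ge\frac{\alpha\beta}{2n}\sum_{i\ne j}R_{ij}(u_i+u_j).\tag{11}
$$
It implies the lemma because $\sum_{j\ne i}R_{ij}\ge\frac34e^{-\beta\alpha_i}$.

By (8), $n\langle\nabla E,\nabla U\rangle=\beta\langle W,D\rangle$, where
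$$
D_{ij}=\langle x_i,x_j\rangle+\langle y_i,y_j\rangle-Z_{ij}(z_i+z_j).
$$
Put $e_i=x_i-y_i$. Since $\langle e_i,e_j\rangle=u_i+u_j-\frac12\|e_i-e_j\|^2$,
$$
D_{ij}=(u_i+u_j)(1+Z_{ij})-\tfrac12\|e_i-e_j\|^2+Z_{ji}-Z_{ij}.
$$
Substituting in (7) gives $\langle W,D\rangle=T_1+T_2+T_3+T_4$, with all sums over $i\ne j$:
$$
\begin{aligned}
T_1&=\sum(u_i+u_j)\big[P_{ij}(z_i-Z_{ij})+Q_{ij}(z_i-Z_{ji})\big],&
T_2&=\tfrac12\sum R_{ij}\|e_i-e_j\|^2,\\
T_3&=\sum(P_{ij}-Q_{ij})(Z_{ij}-Z_{ji}),&
T_4&=\sum R_{ij}(u_i-u_j)(1+z_i).
\end{aligned}
$$

By definition of the margin, $T_1\ge\alpha\sum R_{ij}(u_i+u_j)$. The softmax is the gradient of a convex function, hence monotone. Applying this to row $i$ and column $i$ of $\beta Z$ gives $T_3\ge0$.

For $T_4$, note that
$$
R_{ij}=(P_{ii}e^{\beta Z_{ij}}+Q_{ii}e^{\beta Z_{ji}})\,e^{-\beta z_i},\qquad P_{ii},Q_{ii}\in[1-F,1].
$$
The function $(1+z)e^{-\beta z}$ decreases where $1+z\ge1/\beta$, and $1+z_i\ge\alpha\ge1/\beta$ for every $i$. So if $u_i\ge u_j$, that is, $z_i\le z_j$, then
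$$
R_{ij}(1+z_i)\ge(1-F)R_{ji}(1+z_j).
$$
Pairing the terms $(i,j)$ and $(j,i)$ yields $T_4\ge-2F\sum R_{ij}|u_i-u_j|$. Moreover,
$$
2F|u_i-u_j|=F|\langle e_i-e_j,e_i+e_j\rangle|\le2F\|e_i-e_j\|\sqrt{u_i+u_j}\le\tfrac12\|e_i-e_j\|^2+2F^2(u_i+u_j).
$$
Thus $T_2+T_4\ge-2F^2\sum R_{ij}(u_i+u_j)$. Since $2F^2\le\alpha/2$, inequality (11) follows. ∎

### B.3 Proof of Theorem 3.2

Constants in the dynamical estimates below depend on $n,\lambda,\Lambda,\eta$ and a positive lower bound for $\tilde\alpha(0)$.

**Part 1.** By (7), $\alpha r\le\langle W,Z\rangle\le2r$. With (9), this gives
$$
c\beta^2e^{-\beta\tilde\alpha}\le\dot\beta\le C\beta^2e^{-\beta\tilde\alpha}.\tag{12}
$$
By Lemma B.1, $\tilde\alpha$ increases strictly to a limit $\alpha_\infty\le2$. Hence $\beta\to\infty$, with cooling level $\alpha_\infty$.

For a number $\alpha^*$, regard $f=\alpha^*-\tilde\alpha$ as a function of $H$ and $\sigma=\sqrt\tau\in(0,2)$. Extend it to a bounded neighborhood of the spheres by normalizing each vector. By Lemma B.1 and (12),
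$$
\nabla E=\frac{\beta F}{1+F}\nabla_Hf,\qquad 0\le\partial_\sigma f\le C\sigma,\qquad -\dot\sigma\ge c\beta F\sigma.
$$
It follows that
$$
-\dot f\ge c\beta F\|\nabla_{H,\sigma}f\|^2\ge c\|\nabla_{H,\sigma}f\|\,\|\dot H\|.
$$
By Kurdyka's inequality, on any time interval $[t_0,t_1]$ on which $0<f<f_0$,
$$
\int_{t_0}^{t_1}\|\dot H\|\,dt\le C\,\Psi(f(t_0)).\tag{13}
$$
Taking $\alpha^*=\alpha_\infty$ shows that $H$ converges. Since $\alpha-\tilde\alpha\to0$, we have $\alpha(H_\infty)=\alpha_\infty$.

If a configuration has $\alpha\ge1$, then by (10) its midpoints are nonzero and have pairwise nonpositive inner products. There are at most $2d$ such vectors in $\mathbb R^d$ (Rankin, 1955). This proves part 1.

**Part 2.** We first show that any local maximizer $H^*$ of $\alpha$ with positive value $\alpha^*$ traps the flow. On a small ball around $H^*$ we have $f>0$, because $\tilde\alpha<\alpha\le\alpha^*$. As $(H(0),\tau(0))\to(H^*,0)$, the initial state becomes fitted and $f(0)\to0$. By (13), trajectories starting close enough to $(H^*,0)$ never leave the ball. It therefore suffices to find such an $H^*$ with $\Delta(H^*)>\Delta_*$.

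For the first $2d(d-1)$ pairs, let $x_i=y_i$ run over the unit vectors with two nonzero coordinates, each $\pm1/\sqrt2$. This is the $D_d$ root system, with minimum distance $1$. For $d\ge4$ it is jammed: every continuous motion that never takes the minimum distance below $1$ preserves all distances (Cohn et al., 2011, Theorem 2.2 and Corollary 3.4). By curve selection, no sufficiently close spherical code has minimum distance greater than $1$.

For the other pairs, choose $\gamma>0$ with $\Delta_*<2\gamma<1$, put $w=\mathbf 1/\sqrt d$, and set
$$
x_i=\sqrt{1-\gamma^2}\,h_i+\gamma w,\qquad y_i=\sqrt{1-\gamma^2}\,h_i-\gamma w.\tag{14}
$$
Here the $h_i\perp w$ are unit vectors with $\|h_i\|_\infty\le\varepsilon$ and $\langle h_i,h_j\rangle\le\varepsilon$ for $i\ne j$. For fixed $\varepsilon>0$, large $d$ and $n\le e^{c(\varepsilon)d}$, independent uniform choices have these properties with positive probability, by concentration on the sphere and a union bound.

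Every difference $z_i-Z_{ij}$ or $z_i-Z_{ji}$ that involves a pair from (14) is at least
$$
\min\big\{(1-\gamma^2)(1-\varepsilon),\ 1-2\gamma^2-\sqrt2(\varepsilon+d^{-1/2})\big\}.
$$
This exceeds $1/2$ for small $\varepsilon$ and large $d$. Thus $\alpha(H^*)=1/2$.

Suppose a nearby $H$ had $\alpha>1/2$. By (10), its first $2d(d-1)$ midpoints would be at distances greater than $1$. They have norms in $[0.9,1]$ and pairwise cosines at most $0.6$, so normalizing them cannot decrease these distances. This contradicts jamming, and $H^*$ is a local maximizer. Finally, $n\ge d^3$ gives $\Delta(H^*)\ge2\gamma(1-2/d)>\Delta_*$ for large $d$. ∎

### B.4 Proof of Theorem 3.3

Constants in this subsection do not depend on $n,d,\beta_0$. Let $\epsilon=4\sqrt{\log n/d}$. We work on the event that

- any two of the $2n$ noise vectors, and any noise vector and $p$ or $q$, have inner product at most $\epsilon$ in absolute value;
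- the means of the $\xi_i$ and of the $\zeta_i$ have norm at most $\epsilon$.

Its probability tends to one. The first condition follows from concentration on the sphere, and the second from Markov's inequality and $d\le n$.

Define a reference path $\bar H(s)$, with $\bar H(0)=H(0)$, by
$$
\bar x_i=\operatorname{norm}(\sqrt\kappa\,p+\xi_i\cosh s+\zeta_i\sinh s),\qquad
\bar y_i=\operatorname{norm}(\sqrt\kappa\,q+\xi_i\sinh s+\zeta_i\cosh s).
$$
Put $N(s)=\kappa+\cosh2s$ and $\mu(s)=\sinh(2s)/N(s)$. The function $\mu$ increases from $0$ to $1$ with positive derivative. For bounded $s$, direct expansion gives
$$
\langle\bar x_i,\bar y_j\rangle=\frac{\kappa\langle p,q\rangle}{N}+\mu\,\mathbf 1_{i=j}+O(\epsilon),\qquad
\frac{d\bar x_i}{ds}=(I-\bar x_i\bar x_i^\top)\Big(\bar y_i-\frac1n\sum_j\bar y_j\Big)+O(\epsilon),\tag{15}
$$
and the symmetric formula for $d\bar y_i/ds$. Using the actual inverse temperature $\beta(t)$, run this path with the clock
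$$
s(0)=0,\qquad \dot s=\rho:=2n\beta\pi,\qquad \pi:=\frac1{e^{\beta\mu(s)}+n-1}.
$$
Write $H_i=(x_i,y_i)$.

**Lemma B.2.** *Fix $s_*>0$ and $K\ge1$, and put $B=K\beta_0$. There is $C$, depending only on $\kappa$ and $s_*$, such that the following holds for large $n$. As long as $s\le s_*$ and $\beta\le B$, every $i$ satisfies*
$$
\|H_i-\bar H_i\|\le CB^2\epsilon=o(1/B),\qquad \beta\sum_j(|W_{ij}|+|W_{ji}|)\le C\rho.
$$

*Proof.* Call a configuration $H'$ *admissible* at time $t$ if $\delta_i:=\|H'_i-\bar H_i\|\le1/B$ for all $i$. Let $\bar\delta$ be the mean of the $\delta_i$, and write $V=-\nabla E$.

*Consistency.* The logits of an admissible configuration differ from $\beta$ times the main term of (15) by at most $B(\delta_i+\delta_j+C\epsilon)\le3$. The softmax of the main term has off-diagonal entries $\pi\le1/n$. Comparing numerators and denominators gives, for $i\ne j$,
$$
|P_{ij}-\pi|+|Q_{ij}-\pi|\le C\pi B(\epsilon+\delta_i+\delta_j+\bar\delta).
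$$
Hence row $i$ and column $i$ of $\beta W-\rho(I-\mathbf 1\mathbf 1^\top/n)$ have $\ell_1$ norm at most $C\rho B(\epsilon+\delta_i+\bar\delta)$. This proves the second bound of the lemma at every admissible configuration. With (8) and (15), it also gives
$$
\Big\|V_i(H')-\frac{d}{dt}\bar H_i\Big\|\le C\rho B(\epsilon+\delta_i+\bar\delta).\tag{16}
$$

*Stability.* For two admissible configurations, write $[A]$ for the difference of a quantity $A$ and $\{A\}$ for its average. We have $[AA']=[A]\{A'\}+\{A\}[A']$, and $\langle\{x_i\},[x_i]\rangle=\langle\{y_j\},[y_j]\rangle=0$. Therefore (8) gives
$$
\frac{\langle[V],[H]\rangle}{\beta}=\langle[W],[Z]\rangle+2\sum_{i,j}\{W_{ij}\}\langle[x_i],[y_j]\rangle-\sum_{i,j}\{W_{ij}Z_{ij}\}\big(\|[x_i]\|^2+\|[y_j]\|^2\big).
$$
The first term is nonpositive because $E$ is convex in $Z$ with gradient $-\beta W$. The row and column bounds control the others, so
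$$
\langle[V],[H]\rangle\le C\rho\,\|[H]\|^2.\tag{17}
$$

*Conclusion.* Work up to the first time at which the true trajectory has $\max_i\delta_i=1/B$. Apply (17) to $H$ and $\bar H$, and (16) to $\bar H$. This gives
$$
\frac d{dt}\|H-\bar H\|\le C\rho\big(\|H-\bar H\|+B\epsilon\sqrt n\big).
$$
Since $\int\rho\,dt\le s_*$, Grönwall's inequality yields $\bar\delta\le CB\epsilon$.

Now let $H^{(i)}$ be $H$ with its $i$th pair replaced by $\bar H_i$. Apply (17) to $H$ and $H^{(i)}$, which differ only in that pair, and apply (16) to $H^{(i)}$. We obtain $\dot\delta_i\le C\rho(\delta_i+B^2\epsilon)$, and hence $\delta_i\le CB^2\epsilon$. By (5), $B^3\epsilon\to0$, so the stopping time is never reached. ∎

*Proof of Theorem 3.3.* Write $\dot\beta/\beta=\chi+\psi$. For the schedule, $\chi=0$ and $\psi=e^{-a\beta}/(a\beta)$. For the learned temperature, $\chi=\frac{\eta\beta}{2n}\langle W,Z\rangle$ and $\psi=\eta\omega a\beta/(1+e^{a\beta})$. In both cases, for $\beta\ge1$,
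$$
\frac{c}{n\beta}e^{-a\beta}\le\psi\le C\beta e^{-a\beta}.\tag{18}
$$

Choose $s_*$ with $\mu(s_*)=(1+a)/2$. While Lemma B.2 applies, $|\chi|\le C\rho$, so $\int|\chi|\,dt\le C_1$ for a constant $C_1$ independent of $K$. Take $K=6e^{C_1+1}$, and let $t_1$ be the first time at which $s=s_*$ or $\beta=B$. Before $t_1$ we have $\beta\ge e^{-C_1}\beta_0$, so $\rho$ is bounded below and $t_1$ is finite. Also $\int_0^{t_1}\psi\,dt\le\log K+C_1$, and on $[0,t_1]$,
$$
\frac{c}{n^2B^2}e^{\beta(\mu-a)}\le\frac\psi\rho\le C\Big(\frac{e^{\beta(\mu-a)}}n+e^{-a\beta}\Big).\tag{19}
$$

*The margin at time $t_1$.* Put $\mu_1=\mu(s(t_1))$. If $\mu_1\ge a+2\delta$ for a fixed $\delta>0$, integrating the lower bound of (19) in $s$ would give
$$
\int_0^{t_1}\psi\,dt\ge c\delta\, n^{-2}B^{-2}e^{c\delta\beta_0}\to\infty.
$$
Hence $\mu_1\le a+o(1)$, and consequently $\beta(t_1)=B$.

When $\beta$ first reaches $B/6=e^{C_1+1}\beta_0$, the integral of $\psi$ is already at least $1$. The upper bound of (19) then gives
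$$
1\le Cn^{-1}e^{B(\mu_1-a)_+/6}+o(1).
$$
Thus $\mu_1\ge a+5\log n/B$ for large $n$. By (15) and Lemma B.2, $\alpha(t_1)\ge a+4\log n/B$.

*Freezing.* Let $\varsigma=3\log n/B$. After $t_1$, and as long as $\alpha\ge a+\varsigma$, we have $\chi\ge0$. Then (18) gives $\dot\beta\ge ce^{-a\beta}/n$. Each embedding has speed at most $4n\beta e^{-(a+\varsigma)\beta}$, so its remaining path has length at most
$$
Cn^2\int_B^\infty\beta e^{-\varsigma\beta}\,d\beta\le CB^2/n=o(1/B),
$$
where we used $B^6=O(n)$. The margin therefore never falls to $a+\varsigma$, and $H(t)$ converges.

Each pair of the limit is within $o(1)$ of the corresponding pair of $\bar H(s_a)$, where $\mu(s_a)=a$. The centers of $\bar H(s_a)$ are within $o(1)$ of $\gamma_ap$ and $\gamma_aq$, with $\gamma_a^2=\kappa/N(s_a)$. All noise vectors are nearly orthogonal to $p-q$, which gives the parallel planes. Finally, $N(s_a)$ is the root greater than $\kappa$ of $(N-\kappa)^2-1=a^2N^2$, which gives (6). ∎

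### B.5 Proofs of Theorem 4.1 and Corollary 4.2

The first lemma shows that misalignment forces a large gradient. The second shows that slow cooling forces a small one.

**Lemma B.3.** *Fix $\alpha_0,\delta\in(0,1]$. There is $c=c(n,\alpha_0,\delta)>0$ such that a fitted state with $\alpha\ge\alpha_0$ satisfies $\|\nabla E\|\ge ce^{-b\beta}$ in each of the following cases:*

- *(a) $b\in(0,1)$ and $U\ge2(1-b+b/n)+\delta$;*
- *(b) $b=1-\delta^2/64$, $n\ge d+2$ and $U\ge\delta$.*

*Proof.* Since $\|\nabla U\|\le1$ and $\beta\ge1/2$, Lemma 3.1 gives the conclusion if some $k$ has $u_k\ge\delta$ and $\alpha_k\le b$. So assume that $\alpha_k>b$ for all $k$ in the nonempty set $G=\{k:u_k\ge\delta\}$.

(a) By (10),
$$
2b|G|(|G|-1)\le\sum_{i,j\in G}\|m_i-m_j\|^2\le2|G|\sum_{i\in G}(1-u_i/2).
$$
Thus $\sum_{i\in G}u_i\le2((1-b)n+b)$. This gives $U<2(1-b+b/n)+\delta$, a contradiction.

(b) Choose $k$ with $u_k$ maximal. Then $k\in G$ and $z_j\ge z_k$ for all $j$, so (10) gives $\|m_k-m_j\|^2\ge2b$. Since $\|m_k\|^2\le1-\delta/2$,
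$$
\langle m_k,m_j\rangle\le-\delta/8\qquad(j\ne k).\tag{20}
$$
All other midpoints therefore lie in an open half-space. We show that they are crowded there and that their forces cannot cancel.

*Crowding.* These $n-1\ge d+1$ midpoints are linearly dependent. Splitting a dependence by sign gives
$$
v=\sum_{i\in A}c_im_i=\sum_{j\in A'}c_jm_j,
$$
with positive coefficients and disjoint sets $A,A'$, not both empty. By (20), $\|v\|\ge\frac\delta8\sum_Ac_i$ and $\|v\|\ge\frac\delta8\sum_{A'}c_j$. So $v\ne0$ and both sets are nonempty. Expanding $\|v\|^2$ as the inner product of the two sums shows that $\langle m_i,m_j\rangle\ge\delta^2/64$ for some $i\ne j$. By (10), $\alpha\le b$, and by (9), $r\ge e^{-b\beta}/3$.

*No cancellation.* Put $\bar u=r^{-1}\sum_{i\ne j}R_{ij}(u_i+u_j)$. By (11),
$$
\|\nabla E\|\ge c\beta r\bar u.\tag{21}
$$
Add the $2n$ vectors in (8) and take the inner product with $m_k$. The result is $\beta\langle W,M\rangle$, where $M_{ij}=(1-Z_{ij})\langle m_k,x_i+y_j\rangle$.

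Both $x_j$ and $y_j$ lie at distance $\sqrt{u_j/2}\le\delta/16+2u_j/\delta$ from $m_j$. So (20) gives
$$
\langle m_k,x_j\rangle,\ \langle m_k,y_j\rangle\le-\delta/16+2u_j/\delta .
$$
This also holds for $j=k$, since $u_k\ge\delta$. For $i\ne j$ we have $\alpha_0\le1-Z_{ij}\le2$, and hence $M_{ij}\le-\alpha_0\delta/8+4(u_i+u_j)/\delta$. Also $M_{ii}\ge-2u_i$. By (7),
$$
\sqrt{2n}\,\|\nabla E\|\ge\beta\langle W,M\rangle\ge\beta r\,(\alpha_0\delta/8-6\bar u/\delta).
$$
Use this inequality if $\bar u\le\alpha_0\delta^2/96$, and (21) otherwise. In both cases $\|\nabla E\|\ge c\beta r\ge ce^{-b\beta}$. ∎

**Lemma B.4.** *Suppose a trajectory of (2) starts fitted, and $\beta\to\infty$ with cooling level at least $a>0$. Then for every $b\in(0,a)$,*
$$
\int_t^\infty\|\nabla E\|^2\,dt'=O(e^{-b\beta(t)}).\tag{22}
$$

*Proof.* We consider only states with $E\le1$, which include the trajectory. Neither the schedule nor the kernel is assumed definable.

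*Step 1: a differential inequality.* Let $\varphi(\beta)$ be bounded and definable, put $g=E-\varphi$, and fix $b>0$. We claim that for large $\beta$, uniformly in $H$,
$$
|\partial_\beta g|\le(2b+1)(|g|+e^{-b\beta})+\|\nabla E\|.\tag{23}
$$
Otherwise the set of $\beta$ at which (23) fails somewhere is unbounded and definable, so it contains a half-line. Choose a definable curve $\hat H(\beta)$ of counterexamples. It is bounded and each coordinate of its derivative has a limit, so $\hat H'\to0$.

Put $\hat g(\beta)=g(\hat H(\beta),\beta)$ and $h=|\hat g|+e^{-b\beta}$. Since $-b\beta\le\log h\le C$, the limit of $(\log h)'$ lies in $[-b,0]$. Hence $|\hat g'|\le(2b+1)h$ eventually. The chain rule $\partial_\beta g=\hat g'-\langle\nabla E,\hat H'\rangle$ now gives (23) on the curve, a contradiction.

If $b<a$, then eventually $\dot\beta\le e^{-b\beta}$. Combining (2), (23) and $\|\nabla E\|\dot\beta\le\frac\lambda2\|\nabla E\|^2+\dot\beta^2/(2\lambda)$ gives, at late times,
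$$
\dot g\le-\tfrac\lambda2\|\nabla E\|^2+C(|g|+e^{-b\beta})\dot\beta.\tag{24}
$$

*Step 2: near-critical values.* Fix $b>0$, and let $\Sigma_\beta\subset[0,1]$ be the set of values taken by $E(\cdot,\beta)$ at points where $\|\nabla E\|\le e^{-b\beta}$. Definably choose such a point $\hat H(\beta,v)$ for each $v\in\Sigma_\beta$.

For fixed $\beta$, this curve splits into a uniformly bounded number of points and $C^1$ pieces with monotone bounded coordinates. Its total length is therefore at most $C$. Differentiating $E(\hat H(\beta,v),\beta)=v$ gives $1\le e^{-b\beta}\|\partial_v\hat H\|$. Hence $\Sigma_\beta$ has measure at most $Ce^{-b\beta}$.

By cell decomposition, there are finitely many bounded definable functions $\varphi_1<\varphi_2<\cdots$ such that, for large $\beta$, every point of $\Sigma_\beta$ is within $Ce^{-b\beta}$ of some $\varphi_j(\beta)$. After merging functions that differ by $O(e^{-b\beta})$, we may assume
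$$
e^{b\beta}(\varphi_{j+1}-\varphi_j)\to\infty.\tag{25}
$$

*Step 3: improving the exponent.* Call $b\in(0,a)$ *good* if $E-\varphi=O(e^{-b\beta})$ along the trajectory for some bounded definable $\varphi$. Integrating (24) shows that (22) holds for every good $b$. Small $b$ are good with $\varphi=0$, because $E\le F\le e^{-\tilde\alpha(0)\beta}$. It remains to show that if $b$ is good, then so is every $b'\in(b,(a+b)/2)$.

The time interval $I_k=\{t:k\le\beta(t)<k+1\}$ has length at least $e^{(a-o(1))k}$. By (22), for large $k$ it contains a time $t_k$ at which $\|\nabla E\|\le e^{-b'\beta}$. Step 2, with exponent $b'$, provides an index $j(k)$ such that $|E-\varphi_{j(k)}|\le Ce^{-b'k}$ at time $t_k$.

Apply (24), with exponent $b'$, to $g=E-\varphi_{j(k)}$ on $[t_k,t_{k+1}]$. There $\beta$ increases by at most $2$. Grönwall's inequality for the positive part of $g$ gives $g\le Ce^{-b'k}$ on the whole interval. Evaluating at $t_{k+1}$ and using (25), we find $j(k+1)\le j(k)$ for large $k$. So $j(k)$ is eventually constant.

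Once it is constant, we also have $g(t_{k+1})\ge-Ce^{-b'k}$. By (24), the negative part satisfies $\dot g_-\ge-C(g_-+e^{-b'k})\dot\beta$. Grönwall's inequality backward from $t_{k+1}$ gives $g\ge-Ce^{-b'k}$ on the interval. Thus $b'$ is good. ∎

*Proof of Theorem 4.1.* By Lemma B.1, the trajectory stays fitted, with $\alpha\ge\alpha_0:=\min\{1,\tilde\alpha(0)\}$. Fix $\delta\in(0,1]$ and choose parameters as follows.

- For part 1, take $a=1$, $b=1-\delta^2/64$ and $U_*=\delta$.
- For part 2, take any $b\in(0,a)$ and $U_*=2(1-b+b/n)+\delta$.

Let $\mathcal T=\{t:U(t)\ge U_*\}$. By Lemma B.3, $\|\nabla E\|\ge ce^{-b\beta}$ on $\mathcal T$. Hence
$$
c\int_{\mathcal T}e^{-b\beta}\,dt\le\int_{\mathcal T}\|\nabla E\|\,dt\le C\int_0^\infty e^{b\beta}\|\nabla E\|^2\,dt<\infty.\tag{26}
$$
If $\beta$ is bounded, the last integral is finite because $\dot E\le-\lambda\|\nabla E\|^2$. If $\beta\to\infty$, apply Lemma B.4 with an exponent in $(b,a)$ and sum over the intervals $I_k$.

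Since $b<a$, we have $\int_0^\infty e^{-b\beta}\,dt=\infty$. By (26), $U<U_*$ at arbitrarily late times. Also $|\dot U|\le\Lambda\|\nabla E\|$, so $\int_{\mathcal T}|\dot U|\,dt<\infty$. These two facts give $\limsup U\le U_*$. Letting $\delta\to0$, and $b\to a$ in part 2, proves parts 1 and 2.

For part 3, choose $\gamma>0$ with $\Delta_*<2\gamma<2\sqrt{1-a}$, and place all $n$ pairs as in (14). The gap is $2\gamma$, and the margin is at least $(1-\gamma^2)(1-\varepsilon)$, which exceeds $a$ for small $\varepsilon$. So on some ball around this configuration, $\Delta\ge\Delta_*$ and $\alpha\ge a+\varsigma$ for some $\varsigma>0$. By (3) and (8), the path length before leaving the ball is at most
$$
C\int_{\beta_0}^\infty\beta e^{-\varsigma\beta}\,d\beta,
$$
which tends to zero as $\beta_0\to\infty$. For large $\beta_0$, every start in the concentric ball of half the radius is fitted and never leaves the larger ball. ∎

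*Proof of Corollary 4.2.* Apply Lemma B.2 with $\mu(s_*)=1/2$ and $K=2$. While $s\le s_*$ and $\beta\le\beta_0+1$, we have $\rho\ge2\beta e^{-\beta/2}\ge e^{-\beta_0/2}$. The temperature rule keeps $\beta\le\beta_0+1$ until time $e^{\beta_0}$, so $s$ reaches $s_*$ first. At that time $\alpha=1/2-o(1)$. Since $\beta_0/\log n\to\infty$, the state is fitted. Theorem 4.1(1) applies from then on. ∎
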